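\documentclass[draftcls,journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE\bf Semi-global Collision-free Convexification and Stabilization of Simple Circular Formations using Bearing-only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a planar ring of $n\ge3$ point vehicles, each measuring only the bearings of its two neighbors in its own frame.
Vehicles that are far apart along the ring may be close in the plane, and they cannot sense each other.
We show that they can nevertheless be kept apart when the ring starts as an arbitrary simple polygon.
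A memoryless, communication-free control law makes the polygon convex in finite time, while no two vehicles collide and no two links cross.
The result is semi-global: the law has one gain, and every sufficiently large gain works for a given compact set of simple initial polygons.
After one simultaneous switch to a second law, the ring reaches any strictly convex target angles of the same orientation, again in finite time and without collisions or crossings.
We also prove that the gain must depend on the initial set.
For $n\ge13$, among memoryless, rotation-equivariant nearest-neighbor laws that are continuous at noncollinear triples, only the nonnegative multiples of one bearing-only sign law always keep a vehicle from running into a link, even if ranges are measured.
This sign law convexifies every simple polygon, but it lets neighbors merge.
\end{abstract}

\begin{IEEEkeywords}
Bearing-only measurement; collision avoidance; discontinuous control; finite-time convergence; polygon shortening
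\end{IEEEkeywords}

\section{Introduction}
A camera tells a vehicle in which direction another vehicle lies, but not how far away it is.
Formation control with such bearing-only measurements has been developed along two lines.
With a common frame, or with measured relative orientations, bearing rigidity gives almost global stabilization \cite{zelazo}.
With unrelated local frames, one prescribes the angles between neighbors instead \cite{basiri,zhaoSCL,zhao,chen}.
The basic case of the second kind is the circular formation, or ring, in which every vehicle has two neighbors and controls one angle.

Collision avoidance is particularly difficult in this case.
A vehicle does not know the distances to its neighbors, and it knows nothing about the other $n-3$ vehicles.
For triangles, where all pairs are neighbors, a global solution was given in \cite{basiri}.
Zhao, Lin, Peng, Chen and Lee \cite{zhaoSCL,zhao} treated rings of any size.
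In \cite{zhao} they move each vehicle along its angle bisector according to the sign of its angle error.
They exclude collisions by taking the initial errors so small that convergence is complete before two vehicles could meet, and they observe that the region of attraction appears much larger in simulations.
This raises the question of whether two local bearings per vehicle can keep the whole ring safe during a large motion, such as the unwinding of a tight spiral.

For smooth curves there is a local rule with this property.
Motion by curvature keeps an embedded closed curve embedded and makes it convex \cite{gage,grayson}, and the same has recently been proved for every positive signed power of the curvature \cite{power}.
Smith, Broucke and Francis \cite{smith} sought an analogue for rings of robots.
Their linear law, also studied in \cite{chow}, uses relative positions.
It preserves convex and star formations, but it can make a simple polygon cross itself.
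Glickenstein and Liang \cite{glickenstein} record the question of whether some polygon flow contracts every embedded polygon to a regular point.
Simple polygons can be convexified without crossings by the motions of \cite{connelly,cantarella}, but these are computed from the entire configuration.

This paper gives a nearest-neighbor, bearing-only law that convexifies simple rings with no collision between any two vehicles and no crossing between any two links (Theorem~\ref{thm_main}).
To our knowledge it is the first such law for arbitrary simple initial polygons.
The vehicles are points, and the gain of the law must exceed a threshold, which we do not compute, that depends on a compact set of initial rings.
One simultaneous switch to an elementary second law then achieves any strictly convex target angles of the same orientation (Theorem~\ref{thm_target}).
We also determine, for $n\ge13$, all memoryless, rotation-equivariant nearest-neighbor laws, continuous at noncollinear triples, under which a vehicle never runs into a link (Theorem~\ref{thm_unique}).
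It follows that no single law of this class convexifies all simple rings while keeping them simple.
In particular, no such law answers the question in \cite{glickenstein} by an embedded motion when $n\ge13$.

The main idea is to make the normal speed at a vehicle depend only on the \emph{sign} of its turning angle.
No link then advances faster than unit speed, while every corner retreats from its supporting lines at unit speed or more.
Parts of the ring that cannot see each other therefore cannot meet.
A pursuit term is added to keep neighbors apart.
Several ingredients have earlier sources.
Bisector motion appears in \cite{basiri,zhao,smith} and in the Move-on-Bisector strategy \cite{degener}.
The bisector speed used here is that of the straight skeleton \cite{aichholzer}, with the direction reversed at reflex corners.
Cyclic pursuit is classical \cite{lin}.
Our safety estimate is a polygonal version of Huisken's comparison between chords and arcs \cite{huisken}.

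Section~\ref{sec_prelim} collects notation and standard facts, and Section~\ref{sec_problem} presents the problem and the control laws.
Section~\ref{sec_analysis} contains the theorems and their proofs.
Section~\ref{sec_conclusion} discusses what remains open.

\section{Notations and Preliminaries}\label{sec_prelim}

\subsection{Notations}
We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $R(\alpha)$ for the counterclockwise rotation through $\alpha$, and $x^\perp=R(\pi/2)x$.
We set $\sgn(0)=0$.
Vehicle indices are read modulo $n$.

\subsection{Polygons}
For $z=(z_1,\dots,z_n)\in\mathbb{R}^{2n}$ let
\begin{align*}
e_i=z_{i+1}-z_i,\qquad \ell_i=\|e_i\|,\qquad g_i=e_i/\ell_i=(\cos\phi_i,\sin\phi_i),\qquad L=\sum_{i}\ell_i .
\end{align*}
We call $z$ a \emph{ring} if $\ell_i>0$ and $g_i\ne-g_{i-1}$ for all $i$.
Its $i$th \emph{link} is the segment $[z_i,z_{i+1}]$.
The \emph{turning angle} $\kappa_i\in(-\pi,\pi)$ is defined by $g_i=R(\kappa_i)g_{i-1}$, and we put
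\begin{align*}
\sigma_i=\sgn(\kappa_i),\qquad \tau_i=\tan(|\kappa_i|/2).
\end{align*}
The vertex $z_i$ is a \emph{corner} if $\kappa_i\ne0$, and is \emph{flat} otherwise.

A ring is \emph{simple} if nonadjacent links are disjoint.
Simple rings form an open subset of $\mathbb{R}^{2n}$.
They satisfy $\sum_i\kappa_i=\pm2\pi$, with the plus sign for counterclockwise rings.
A simple ring is \emph{convex} if it bounds a convex set; flat vertices are allowed.
Any ring with all $\kappa_i\ge0$ and $\sum_i\kappa_i=2\pi$ is simple and convex.

We parametrize a ring by the map $\gamma(s)$, $s\in\mathbb{R}/n\mathbb{Z}$, that is affine on each $[i,i+1]$ and has $\gamma(i)=z_i$.
The velocity of a point of a moving ring is always taken at fixed $s$.
The incoming and outgoing unit tangents at a point $x$ are $g^-(x)$ and $g^+(x)$.

\subsection{Nonsmooth Analysis}
Discontinuous systems are understood in the sense of Filippov \cite{filippov}.
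If the right-hand side is measurable and locally bounded on an open set, then solutions exist, are locally Lipschitz, and can be continued while they remain in a compact subset of that set.
They need not be unique, and our results apply to all of them.

Two elementary facts will be used repeatedly.
First, the derivatives of two locally Lipschitz functions agree almost everywhere on the set where the functions agree.
Second, if $f_1\le f_2$ near $t$, $f_1(t)=f_2(t)$, and both functions are differentiable at $t$, then $\dot f_1(t)=\dot f_2(t)$.
The derivative of a locally Lipschitz minimum can therefore be computed, for almost every $t$, at any one minimizer.

\section{Problem Statement}\label{sec_problem}

\subsection{Angle-constrained Circular Formation}
We use the model of \cite{zhao}.
There are $n\ge3$ vehicles with dynamics $\dot z_i=u_i$.
Vehicle $i$ measures $g_i$ and $-g_{i-1}$ in its own frame and knows which is which.
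The angle between its two neighbors is $\theta_i=\pi+\kappa_i$, so prescribing $\theta_i$ is the same as prescribing $\kappa_i$.

We require the ring to be \emph{simple at all times}.
This excludes collisions between any two vehicles, and it also ensures that no vehicle blocks the line of sight between two neighbors.
The first task is to make the ring convex.
The second is to reach target angles $\kappa_i^*$, and for this task only we assume the following.

\begin{assumption}\label{assumption}
The initial ring is counterclockwise, $\kappa_i^*\in(0,\pi)$ for all $i$, and $\sum_i\kappa_i^*=2\pi$.
The vehicles agree on the counterclockwise sense.
\end{assumption}

The clockwise case is the mirror image.
A motion through simple rings cannot change the orientation.

\subsection{Proposed Control Laws}
Let
\begin{align*}
m_i=\frac{g_{i-1}^\perp+g_i^\perp}{1+\cos\kappa_i}.
\end{align*}
This vector lies along the bisector at $z_i$ and satisfies
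\begin{align}\label{eq_m}
m_i=g_i^\perp+\tan(\kappa_i/2)\,g_i=g_{i-1}^\perp-\tan(\kappa_i/2)\,g_{i-1}.
\end{align}
For the first task we propose
\begin{align}\label{eq_law}
\dot z_i=\sgn(\kappa_i)\,m_i+p_i\,g_i,\qquad p_i=\frac{K}{1+K^2\tau_i},
\end{align}
where $K>2$ is a constant gain.
For large $K$, a flat vehicle runs quickly toward its successor, while a corner almost obeys the \emph{sign law}
\begin{align}\label{eq_sign}
\dot z_i=\sgn(\kappa_i)\,m_i=\frac{g_i-g_{i-1}}{|\sin\theta_i|}.
\end{align}
For the second task we use
\begin{align}\label{eq_law2}
\dot z_i=-y_im_i,\qquad y_i=\sqrt{\max\{\varepsilon_i,0\}},\qquad \varepsilon_i=1-\kappa_i/\kappa_i^* .
\end{align}

\begin{remark}
The law \eqref{eq_law} is the same for all vehicles and commutes with rotations and reflections of the local frame.
It needs no ranges, memory or communication.
Its first term acts along the same line as the control law of \cite{zhao}, but it has a different switching function and a different speed.
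Theorem~\ref{thm_unique} explains both choices.
\end{remark}

\subsection{Angle and Length Dynamics}
All three laws have the form $\dot z_i=\eta_im_i+p_ig_i$, with $p_i=0$ in \eqref{eq_sign} and \eqref{eq_law2}.
Projecting $\dot e_i$ onto $g_i^\perp$ and $g_i$ and using \eqref{eq_m} gives
\begin{align}
\ell_i\dot\phi_i&=\eta_{i+1}-\eta_i+p_{i+1}\sin\kappa_{i+1},\qquad \dot\kappa_i=\dot\phi_i-\dot\phi_{i-1},\label{eq_phi}\\
\dot\ell_i&=-\eta_i\tan(\kappa_i/2)-\eta_{i+1}\tan(\kappa_{i+1}/2)+p_{i+1}\cos\kappa_{i+1}-p_i .\label{eq_ell}
\end{align}
Along a Filippov solution of \eqref{eq_law} these equations hold almost everywhere, with $\eta_i=\sigma_i$ at corners and $\eta_i\in[-1,1]$ at flat vertices.
In both cases $\eta_i\tan(\kappa_i/2)=\tau_i$.

\section{Analysis of Formation Stability and Behavior}\label{sec_analysis}
We first derive monotonicity properties shared by \eqref{eq_law} and \eqref{eq_sign}.
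We then show that \eqref{eq_sign} convexifies every simple polygon if neighbors may merge, and that the pursuit term prevents merging.
The main theorem follows by comparing the two motions.

\subsection{Nonsmooth Lyapunov Functions}
Let $0\le\delta<1$.
A locally Lipschitz family of simple rings is a \emph{$\delta$-motion} if, for almost every $t$, the normal velocities $a_i=g_{i-1}^\perp\cdot\dot z_i$ and $b_i=g_i^\perp\cdot\dot z_i$ satisfy
\begin{align}\label{eq_delta}
|a_i|,|b_i|\le1+\delta\ \text{ at all vertices},\qquad \sigma_ia_i,\ \sigma_ib_i\ge1-\delta\ \text{ at all corners}.
\end{align}
The normal velocity is affine along a link, so its modulus is at most $1+\delta$ at every point that is not a corner.
Under \eqref{eq_law} we have $b_i=\eta_i$, $a_i=\eta_i+p_i\sin\kappa_i$ and $p_i|\sin\kappa_i|\le2p_i\tau_i\le2/K$.
Hence a solution of \eqref{eq_law} is a $(2/K)$-motion as long as it is simple.

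The next two lemmas concern an instant at which \eqref{eq_delta} holds.

\begin{lemma}\label{lem_retreat}
If $z_i$ is a corner and $w\cdot g_{i-1}\ge0\ge w\cdot g_i$, then $-w\cdot\dot z_i\ge(1-\delta)\|w\|$.
\end{lemma}
\begin{IEEEproof}
Comparing normal components shows that
\begin{align}\label{eq_velocity}
\dot z_i=\frac{|a_i|g_i-|b_i|g_{i-1}}{|\sin\kappa_i|}.
\end{align}
Thus $-w\cdot\dot z_i\ge(1-\delta)(|w\cdot g_i|+|w\cdot g_{i-1}|)/|\sin\kappa_i|$.
For $w\ne0$, expanding $\sin\kappa_i=\det(g_{i-1},g_i)$ in an orthonormal basis containing $w/\|w\|$ gives $\|w\|\,|\sin\kappa_i|\le|w\cdot g_i|+|w\cdot g_{i-1}|$.
\end{IEEEproof}

For distinct points $x,y$ of a simple ring, let $d=\|y-x\|$ and let $l$ be the length of the forward arc from $x$ to $y$.
Let $\Sigma$ be the sum of $|\kappa_j|$ over the vertices strictly inside that arc.

\begin{lemma}\label{lem_twopoint}
Let $0\le\lambda<1$, and let $(x,y)$ be a local minimizer of $F=d-\lambda l$.
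\begin{enumerate}[(i)]
\item If neither point is a corner, the pair can be slid along the ring, keeping $F$ constant and not decreasing $l$ or $d$, until one point reaches a corner.
\item If at least one point is a corner, then $\dot F\ge-2\delta+(1-\delta)\lambda\Sigma$.
\end{enumerate}
For $\lambda=0$, the assertions about $F=d$ also hold for points on two disjoint $\delta$-motions.
\end{lemma}
\begin{IEEEproof}
Put $w=(y-x)/d$.
Moving each point forward and backward gives
\begin{align}\label{eq_first}
w\cdot g^+(x)\le\lambda\le w\cdot g^-(x),\qquad w\cdot g^-(y)\le\lambda\le w\cdot g^+(y).
\end{align}

(i) Here $w\cdot g(x)=w\cdot g(y)=\lambda$, so either $g(x)=g(y)$ or $g(x)+g(y)=2\lambda w$.
In the first case, move both points forward by the same distance; $d$ and $l$ do not change.
In the second, move $x$ backward and $y$ forward by $v$; then $d$ grows by $2\lambda v$ and $l$ grows by $2v$.

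(ii) Put $w_x=w-\lambda g^+(x)$ and $w_y=\lambda g^-(y)-w$.
Differentiating $d$ and the lengths of the straight pieces of the arc gives
\begin{align*}
\dot F=-w_x\cdot\dot x-w_y\cdot\dot y+\lambda\sum_j(g_j-g_{j-1})\cdot\dot z_j,
\end{align*}
where $j$ runs over the corners strictly inside the arc.
By \eqref{eq_velocity}, the $j$th summand is $(|a_j|+|b_j|)\tau_j\ge(1-\delta)|\kappa_j|$.

By \eqref{eq_first} we have $w_x\cdot g^-(x)\ge0\ge w_x\cdot g^+(x)$ and $\|w_x\|^2\ge1-\lambda^2$.
If $x$ is a corner, Lemma~\ref{lem_retreat} yields $-w_x\cdot\dot x\ge(1-\delta)\sqrt{1-\lambda^2}$.
Otherwise $w_x$ is normal to the ring and has length $\sqrt{1-\lambda^2}$, so $-w_x\cdot\dot x\ge-(1+\delta)\sqrt{1-\lambda^2}$.
The same bounds hold for $w_y$ at $y$.
Since one point is a corner, the two terms sum to at least $-2\delta$.
\end{IEEEproof}

We measure the distance from self-contact by the chord-arc ratios
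\begin{align*}
\rho=\min_{0<l\le L/2}\frac dl,\qquad \beta=\min_{l=L/2}\frac dl\ \ge\ \rho .
\end{align*}
Pairs on one link have ratio $1$, and the ratio of a pair on adjacent links is unchanged by scaling about the common vertex.
The minimum defining $\rho$ may therefore be restricted to parameters $s,s'$ at distance at least $1/2$.
It follows that $\rho$ is attained, positive and locally Lipschitz on simple rings.
Symmetric pairs near $z_i$ show that $\rho\le\cos(\kappa_i/2)$, whence
\begin{align}\label{eq_tau}
\tau_i\le1/\rho .
\end{align}

We measure nonconvexity by $E=\max_{\|\nu\|=1}E_\nu$, where
\begin{align*}
E_\nu=\sum_i|h_{i+1}-h_i|-2\Big(\max_ih_i-\min_ih_i\Big)\ge0,\qquad h_i=\nu\cdot z_i .
\end{align*}
A convex ring has $E=0$.
Conversely, if a simple ring has $E=0$, then integration over $\nu$ and Cauchy's formula show that $L$ is the perimeter of its convex hull, so the ring is convex.
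The functions $L$, $\beta$ and $E$ are continuous on all vertex lists with $L>0$.
They are unchanged when repeated or flat vertices are removed or the order is reversed.

\begin{lemma}\label{lem_monotone}
Along a $\delta$-motion, the following hold for almost every $t$.
\begin{enumerate}[(i)]
\item The distance from a fixed point to the ring decreases at rate at most $1+\delta$.
\item The distance to another $\delta$-motion, while positive, decreases at rate at most $2\delta$.
\item If $2\delta\le\rho\le1/2$ and $\rho<\beta$, then $\dot\rho\ge0$.
\item For each fixed $\nu$, if $E_\nu>0$ then $\dot E_\nu\le-4(1-\delta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Suppose the distance is positive, and take a nearest point.
If it is a corner, it retreats by Lemma~\ref{lem_retreat}.
Otherwise only its normal velocity contributes.

(ii) Apply both parts of Lemma~\ref{lem_twopoint} with $\lambda=0$ to a closest pair.

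(iii) Take $\lambda=\rho(t)$.
Then $F\ge0$ for $0<l\le L/2$, and $F>0$ for $l=L/2$.
Every zero of $F$ in this range is thus a local minimizer, and sliding it cannot lead to $l=L/2$.
By Lemma~\ref{lem_twopoint}(i), some zero involves a corner.
An arc with $\Sigma<\pi$ has $d\ge l\cos(\Sigma/2)$, so $d\le l/2$ forces $\Sigma\ge2\pi/3>2$.
Lemma~\ref{lem_twopoint}(ii) now gives $l\dot\rho=\dot F\ge-2\delta+2(1-\delta)\rho\ge0$.

(iv) Divide the cyclic sequence $(h_i)$ into maximal constant blocks.
Its total variation is twice the sum of the values of the locally maximal blocks, minus twice that of the locally minimal blocks.
To obtain $E_\nu$, omit one highest block and one lowest block.
For almost every $t$, equal heights have equal derivatives, so $\dot E_\nu$ is the same combination of the $\dot h_i$.
The first vertex of a locally maximal block has $\nu\cdot g_{i-1}>0\ge\nu\cdot g_i$.
It is therefore a corner, and $\dot h_i\le-(1-\delta)$ by Lemma~\ref{lem_retreat}.
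Similarly, $\dot h_i\ge1-\delta$ on a locally minimal block.
If $E_\nu>0$, at least one block of each kind remains after the omission.
\end{IEEEproof}

Part (iii) says that $\rho$ can become small only through pairs of points that bisect the perimeter.
To control these pairs we study the limit $K\to\infty$.

\subsection{The Limiting Flow}
The \emph{sign flow} $P(t)$ of a simple polygon $P(0)$ is defined as follows.
List the corners of the polygon and move them by \eqref{eq_sign} until some $\ell_i$ or $\kappa_i$ tends to zero.
We call this a \emph{phase}.
Then restart from the corners of the limit polygon.
Thus flat vertices are discarded and neighbors that meet are merged.
Within a phase the signs $\sigma_i$ are fixed, so the equation is smooth.

\begin{theorem}\label{thm_flow}
For every simple polygon $P(0)$, the sign flow is well defined on an interval $[0,t_e)$ and has finitely many phases.
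The polygon $P(t)$ is simple for all $t<t_e$, is convex from some time $t_c<t_e$ on, and collapses to a point or a segment at $t_e$.
If $P(0)$ lies in a strip of width $W$, then $t_e\le W/2$.
\end{theorem}
\begin{IEEEproof}
Consider a phase that starts at a nonconvex simple polygon.
Let $T$ be the supremum of the times up to which the solution exists, is simple, and has all $\sigma_i\kappa_i>0$.
Before $T$ it is a $0$-motion.
We show that it converges to a simple polygon as $t\to T$.

\emph{Step 1: The limit exists.}
Call link $i$ an \emph{inflection link} if $\sigma_i\ne\sigma_{i+1}$; there is at least one.
By \eqref{eq_phi} and \eqref{eq_ell}, the other links do not rotate, and
\begin{align}\label{eq_phase}
\dot\ell_i=-\tau_i-\tau_{i+1},\qquad
\frac{d}{dt}|\kappa_i|=-\frac{1-\sigma_{i-1}\sigma_i}{\ell_{i-1}}-\frac{1-\sigma_i\sigma_{i+1}}{\ell_i}\le0 .
\end{align}
The angles therefore stay away from $\pm\pi$, and the speeds are bounded.
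Since $\dot L\le-\sum_i|\kappa_i|\le-2\pi$, the time $T$ is finite and the positions converge.

For an inflection link, \eqref{eq_phase} gives $\int^T2\,dt/\ell_i\le\pi$.
As $\ell_i$ is Lipschitz, this forces $\ell_i(T)>0$.
Hence all directions $g_i$ and all velocities $\sigma_im_i$ have limits at $T$, including the directions of links that collapse.
Consecutive corners that merge at $T$ have the same sign.

Let $\Gamma(u)$, $u\in\mathbb{R}/L(T)\mathbb{Z}$, be the limit curve parametrized by arc length, and define the monotone map $u(s)$ by $\gamma(s,T)=\Gamma(u(s))$, with $u(s)$ the limiting arc length up to $s$.
In Steps 2--4, directions and velocities denote their limits at $T$.

\emph{Step 2: Distinct parts of the curve can meet only at relative speed at least $2$.}
Fix $c\in(0,2)$, and let $r>0$ be smaller than every positive $\ell_i(T)$.
Let $\mathcal{W}_r$ be the compact set of pairs $(s,s')$ for which $u(s)$ and $u(s')$ are at distance at least $r$ on the circle.
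Let $\mathcal{B}_r$ be its subset where the distance equals $r$.

A pair in $\mathcal{B}_r$ has $\gamma(s,T)=\gamma(s',T)$ only if $\Gamma$ folds back on itself at a vertex midway between the two parameters.
Near such a pair, the two points lie on links whose limits are on one line and have opposite directions $g$ and $-g$.
Their velocity components along $g^\perp$ and $-g^\perp$, respectively, are both $\sigma+O(r)$, where $\sigma$ is the common sign of the corners merging at the fold.
Their distance at time $t$ is thus at least $(2-O(r)-o(1))(T-t)$.
On the rest of $\mathcal{B}_r$ the distance has a positive lower bound near $T$, by compactness.
For every small $r$ there is consequently $T'<T$ such that
\begin{align}\label{eq_boundary}
\|\gamma(s,t)-\gamma(s',t)\|>c(T-t)\qquad\text{on }\mathcal{B}_r\times[T',T).
\end{align}

Let $D(t)>0$ be the minimum of $\|\gamma(s,t)-\gamma(s',t)\|$ over $\mathcal{W}_r$.
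Suppose that $t\ge T'$ and $D(t)\le c(T-t)$.
By \eqref{eq_boundary}, no minimizer lies in $\mathcal{B}_r$ or can be slid into it.
Lemma~\ref{lem_twopoint} with $\lambda=\delta=0$ gives $\dot D\ge0$ for almost all such $t$.
Hence $D(t)\ge\min\{D(T'),c(T-t)\}$, and so
\begin{align}\label{eq_speed}
D(t)\ge c(T-t)\qquad\text{for all $t$ close to $T$}.
\end{align}

\emph{Step 3: At a self-contact, both branches are straight and parallel.}
For a parameter $u$, let $C(u)$ be the set of limits of $(\gamma(s_t,t)-\Gamma(u))/(T-t)$ as $t\to T$ with $u(s_t)\to u$.
If $u$ is interior to a surviving link with direction $g$, and the normal velocity there is $\eta\in[-1,1]$, then $C(u)$ is the line $\{X:X\cdot g^\perp=-\eta\}$.

Otherwise $u$ is the limit of consecutive corners $i,\dots,j$ of one sign $\sigma$, possibly with $i=j$.
Then $C(u)$ is the polygonal line with vertices $-\sigma m_i,\dots,-\sigma m_j$, an incoming ray of direction $g_{i-1}$, and an outgoing ray of direction $g_j$.
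By \eqref{eq_m}, it contains the unit vectors $-\sigma g_k^\perp$ for $k=i-1,\dots,j$.
In both cases $C(u)$ meets the closed unit disc.

Suppose that $\Gamma(u)=\Gamma(u')$ with $u\ne u'$.
Since \eqref{eq_speed} holds for every $c<2$ and all small $r$, we have $\dist(C(u),C(u'))\ge2$.
Two points of the closed unit disc at distance at least $2$ are antipodal.
Each of the two sets therefore meets the disc in just one point.
By the descriptions above, $C(u)$ and $C(u')$ are parallel lines tangent to the unit circle, and $\Gamma$ is straight near both $u$ and $u'$.

\emph{Step 4: There is no self-contact.}
In the situation of Step 3, there is $\epsilon=\pm1$ such that $\Gamma(u+v)=\Gamma(u'+\epsilon v)$ for small $|v|$.
This identity is preserved under limits in $v$.
By Step 3 it extends past any $v$ at which the two parameters are distinct.
It thus holds on the whole interval around $0$ on which they are distinct.
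As $v$ runs over this interval, $u+v$ and $u'+\epsilon v$ cover the circle, apart from at most two points.
So $C(\cdot)$ is tangent to the unit circle at all but at most two parameters.
This is impossible, because $|\eta|<1$ throughout the interior of an inflection link.
Hence $\Gamma$ is simple.

\emph{Step 5: Conclusion.}
Some $\ell_i$ or $\kappa_i$ vanishes at $T$, since otherwise the solution could be continued.
The next phase therefore starts from a simple polygon with fewer corners.
A triangle is convex, so after finitely many phases we reach a convex polygon at some time $t_c$.
From then on its sides translate inward at unit speed, and $P(t)$ bounds the inner parallel set of $P(t_c)$ at distance $t-t_c$.
This set collapses to a point or a segment when $t-t_c$ equals the inradius.
Finally, Lemma~\ref{lem_retreat} shows that the width in each direction decreases at rate at least $2$.
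\end{IEEEproof}

\subsection{Collision Avoidance between Neighbors}
The pursuit term in \eqref{eq_law} is chosen so that a link can shorten only while it rotates, and so that its total rotation is bounded.

\begin{lemma}\label{lem_neighbor}
Suppose a solution of \eqref{eq_law} satisfies $L\ge L_1>0$ and $\tau_i\le K-1$ for all $i$ on $[0,T)$.
Then $\|\dot z_i\|\le2K$ and $\ell_i(t)\ge\ell_i(0)\exp(-C(1+t))$ on $[0,T)$, where $C$ depends only on $n$, $K$ and $L_1$.
\end{lemma}
\begin{IEEEproof}
For $\tau_i\le K-1$ we have $K-p_i=K^3\tau_i/(1+K^2\tau_i)\ge\tau_i$.
Hence $\|\dot z_i\|\le1+\tau_i+p_i\le2K$, and \eqref{eq_ell} gives
\begin{align}\label{eq_shrink}
\dot\ell_i\ge p_{i+1}\cos\kappa_{i+1}-\tau_{i+1}-K\ge-C_K\,p_{i+1}|\sin\kappa_{i+1}|
\end{align}
for a constant $C_K$.
Indeed, the middle expression is a Lipschitz function of $\tau_{i+1}\in[0,K-1]$ that vanishes at $0$, and on this interval $p_{i+1}|\sin\kappa_{i+1}|$ is at least a positive multiple of $\tau_{i+1}$.

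If $\kappa_{i+1}\ne0$, then \eqref{eq_phi} gives
\begin{align}\label{eq_rotate}
\sigma_{i+1}\ell_i\dot\phi_i=1-\sigma_{i+1}\eta_i+p_{i+1}|\sin\kappa_{i+1}|\ge p_{i+1}|\sin\kappa_{i+1}|,
\end{align}
so $\sigma_{i+1}\dot\phi_i=|\dot\phi_i|$.
Almost everywhere on the set $\{\kappa_{i+1}=0\}$ we have $\dot\phi_i=\dot\phi_{i+1}$.
Together with \eqref{eq_shrink}, these facts yield, almost everywhere,
\begin{align}\label{eq_two}
\frac{d}{dt}\log\ell_i\ge-C_K|\dot\phi_i|,\qquad
\frac{d}{dt}|\kappa_{i+1}|\le|\dot\phi_{i+1}|-|\dot\phi_i| .
\end{align}

Let $I$ be a time interval of length at most $L_1/(8nK)$.
A link $j$ that is longest at the start of $I$ has length at least $L_1/(2n)$ throughout $I$.
Since $\ell_j|\dot\phi_j|\le3$, we get $\int_I|\dot\phi_j|\le1$.
The second inequality in \eqref{eq_two} gives $\int_I|\dot\phi_i|\le\pi+\int_I|\dot\phi_{i+1}|$, and hence $\int_I|\dot\phi_i|\le1+n\pi$ for every $i$.
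Summing the first inequality over consecutive intervals completes the proof.
\end{IEEEproof}

\subsection{Main Convergence Results}
One more lemma is needed to compare \eqref{eq_law} with the sign flow.

\begin{lemma}\label{lem_track}
Let $P(t)$ be the sign flow of a simple ring $z^0$, and let $t_1<t_e$.
Let $z^k$ be $\delta_k$-motions on $[0,T_k)$, with $\delta_k\to0$ and $z^k(0)\to z^0$.
Let $H_k(t)$ be the largest distance from a point of the ring $z^k(t)$ to $P(t)$, with $H_k(t)=0$ for $t\ge T_k$.
Then $H_k\to0$ uniformly on $[0,t_1]$.
\end{lemma}
\begin{IEEEproof}
The corners of $P$ have bounded speed on $[0,t_1]$.
By Lemma~\ref{lem_monotone}(i), every point of $z^k(t')$ is within $2(t'-t)$ of the ring $z^k(t)$ for $t\le t'$.
Hence there is a constant $C_0$ with
\begin{align}\label{eq_H}
H_k(t')\le H_k(t)+C_0(t'-t),\qquad 0\le t\le t'\le t_1 .
\end{align}
It is therefore enough to prove pointwise convergence.
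Let $s\le t_1$ be the supremum of the times up to which it holds.
By \eqref{eq_H} and $H_k(0)\to0$, it holds at $s$.

Suppose $s<t_1$, and choose an interval $[s,s']$ that ends strictly before the current phase does.
Let $q_i(t)$ be the corners of $P(t)$, and consider the two offset polygons with vertices $q_i\pm rm_i$.
For small $r>0$ they are simple and have the same link directions as $P(t)$.
They bound an annulus that contains the open $r$-neighborhood of $P(t)$ and lies within distance $Cr$ of $P(t)$.
Their velocities differ from $\dot q_i$ by $\pm r\dot m_i$, so they are $Cr$-motions.
Here $C$ is independent of $r$ and of $t\in[s,s']$.

For large $k$ with $T_k>s$, we have $\delta_k\le Cr$, and $z^k(s)$ lies in the annulus at distance at least $r/2$ from its boundary.
By Lemma~\ref{lem_monotone}(ii), the ring stays in the annulus up to time $\min\{s',s+1/(5C)\}$, as long as it is defined.
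Letting $k\to\infty$ and then $r\to0$ proves convergence beyond $s$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm_main}
Let $n\ge3$, and let $\mathcal{Z}\subset\mathbb{R}^{2n}$ be a compact set of simple rings.
There is $K_0$ such that, for every $K\ge K_0$, every Filippov solution of \eqref{eq_law} starting in $\mathcal{Z}$ becomes convex in finite time and is simple up to and including that time.

More precisely, let $z^0$ be a simple ring, and choose $t_c<t_0<t_1<t_e$, where $t_c,t_e$ are the times in Theorem~\ref{thm_flow} for its sign flow.
There is a neighborhood $U$ of $z^0$ such that, for every sufficiently large $K$, all solutions from $U$ exist on $[0,t_1]$ and are convex on $[t_0,t_1]$.
On $[0,t_1]$ they have speeds at most $2K$ and remain in a common compact set of simple rings, which may depend on $K$.
\end{theorem}
\begin{IEEEproof}
The first assertion follows from the second by a finite cover.
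To prove the second, let $P(t)$ be the sign flow of $z^0$.
The function $\beta(P(t))$ is continuous, and by Theorem~\ref{thm_flow} it is positive on $[0,t_1]$.
Put
\begin{align*}
L_1=\tfrac12L(P(t_1)),\qquad
\rho_1=\tfrac13\min\Big\{\tfrac12,\ \rho(z^0),\ \min_{0\le t\le t_1}\beta(P(t))\Big\}.
\end{align*}
Call a solution \emph{good} if it exists and is simple on $[0,t_1]$, satisfies $\rho\ge\rho_1$ and $L\ge L_1$ there, and is convex on $[t_0,t_1]$.
For good solutions from a small neighborhood of $z^0$ and $K\ge1+1/\rho_1$, the remaining assertions follow from \eqref{eq_tau} and Lemma~\ref{lem_neighbor}.

It thus suffices to take any $K_k\to\infty$ and any corresponding solutions $z^k$ with $z^k(0)\to z^0$, and to show that $z^k$ is good for large $k$.
Let $[0,T_k)$ be the maximal interval of $z^k$ in the open set of simple rings.
Let $S_k$ be the supremum of the times $t<\min\{T_k,t_1\}$ such that $\rho\ge\rho_1$ and $L\ge L_1$ on $[0,t]$.
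For large $k$ we have $S_k>0$.
We claim that
\begin{align}\label{eq_converge}
\sup_{t<S_k}\big|f(z^k(t))-f(P(t))\big|\to0\qquad\text{for } f=L,\ \beta,\ E .
\end{align}

Take any $s_k<S_k$.
By Lemma~\ref{lem_track}, along a subsequence $s_k\to s$ and $z^k(s_k)$ converges to a vertex list whose curve lies in $P(s)$.
This curve has length at least $L_1$ and inherits the inequality $d\ge\rho_1\min\{l,L-l\}$.
It is therefore a simple closed curve when parametrized by arc length.
A simple closed curve contained in $P(s)$ equals $P(s)$.
By continuity, $f(z^k(s_k))$ and $f(P(s_k))$ both tend to $f(P(s))$, which proves \eqref{eq_converge}.

For large $k$ it follows that $L\ge3L_1/2$ and $\beta>2\rho_1$ on $[0,S_k)$.
Also $\rho(z^k(0))>2\rho_1$ and $4/K_k\le\rho_1$.
By Lemma~\ref{lem_monotone}(iii), $\dot\rho\ge0$ at almost every time in $[0,S_k)$ with $\rho\le2\rho_1$.
Hence $\rho\ge2\rho_1$ on $[0,S_k)$.
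By \eqref{eq_tau} and Lemma~\ref{lem_neighbor}, the speeds are bounded and the link lengths are bounded below on this interval.
The solution therefore stays in a compact set of simple rings, so $T_k>S_k$.
Both inequalities defining $S_k$ are strict at $S_k$, and thus $S_k=t_1$.

Finally, \eqref{eq_converge} gives $E(z^k(t_c))\to E(P(t_c))=0$.
By Lemma~\ref{lem_monotone}(iv),
\begin{align*}
E(z^k(t))\le\max\big\{0,\ E(z^k(t_c))-4(1-2/K_k)(t-t_c)\big\},\qquad t_c\le t\le t_1 .
\end{align*}
For large $k$ the right-hand side is zero on $[t_0,t_1]$, so $z^k$ is good.
\end{IEEEproof}

\begin{theorem}\label{thm_target}
Let $\mathcal{Z}$ and $K\ge K_0$ be as in Theorem~\ref{thm_main}, and let Assumption~\ref{assumption} hold.
Starting in $\mathcal{Z}$, let the vehicles use \eqref{eq_law} and switch simultaneously to \eqref{eq_law2} at the first time when all $\kappa_i\ge0$.
Then the ring is simple for all $t\ge0$.
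After a finite time, $\kappa_i=\kappa_i^*$ for all $i$ and every vehicle is at rest.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm_main}, the switch occurs at a simple convex ring.
Reset the time to zero there.
The law \eqref{eq_law2} is continuous, and \eqref{eq_phi} gives
\begin{align*}
\kappa_i^*\dot\varepsilon_i=\frac{y_{i+1}-y_i}{\ell_i}+\frac{y_{i-1}-y_i}{\ell_{i-1}} .
\end{align*}
Thus $\max_i\varepsilon_i$ is nonincreasing, so $\kappa_i\ge0$ and $y_i\le1$.
Moreover, $\dot\varepsilon_i\ge0$ whenever $\varepsilon_i\le0$, so $\kappa_i\le\max\{\kappa_i(0),\kappa_i^*\}<\pi$.
By \eqref{eq_ell}, $\dot\ell_i=y_i\tau_i+y_{i+1}\tau_{i+1}$ is nonnegative and bounded.
Every solution therefore exists for all time, stays simple and convex, and satisfies $L(t)\le L(0)+Ct$ for some $C$.

Consider $V=\sum_i\kappa_i^*\max\{\varepsilon_i,0\}^{3/2}$, which is at most $2\pi\max_iy_i^3$.
Since $\sum_i\kappa_i^*\varepsilon_i=0$, some $y_i$ is zero, and so $\sum_i|y_{i+1}-y_i|\ge2\max_iy_i$.
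The Cauchy--Schwarz inequality gives
\begin{align*}
\dot V=-\frac32\sum_i\frac{(y_{i+1}-y_i)^2}{\ell_i}\le-\frac{6\max_iy_i^2}{L}\le-\frac{6\,(V/2\pi)^{2/3}}{L(0)+Ct}.
\end{align*}
The integral of $1/(L(0)+Ct)$ diverges, so $V$ reaches zero in finite time.
Then all $\varepsilon_i\le0$, and $\sum_i\kappa_i^*\varepsilon_i=0$ forces all $\varepsilon_i=0$.
\end{IEEEproof}

\begin{remark}\label{rem_switch}
The switch requires one global bit, namely whether some $\kappa_i$ is negative.
With synchronized clocks and memory, the vehicles can obtain it from bearings by the known device of signaling through motion \cite{dieudonne}.
Take a finite cover of $\mathcal{Z}$ from Theorem~\ref{thm_main}, and let $\Delta$ be the least of the lengths $t_1-t_0$.
Pause \eqref{eq_law} after each running time $\Delta$, so that some pause falls in $[t_0,t_1]$.
By the compactness in Theorem~\ref{thm_main}, there is $r>0$ such that displacing one vehicle by at most $r$ leaves any of these paused rings simple.

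During a pause, vehicles $1,\dots,n$ take turns twice.
In its turn, vehicle $i$ moves a distance $r$ along $g_i^\perp$ and back if $\kappa_i<0$ or if it has seen its predecessor move during this pause.
The motion changes the bearing measured by vehicle $i+1$.
Afterward the positions are restored, and each vehicle has seen its predecessor move if and only if the ring is not convex.
The vehicles switch after the first pause without motion, and the proof of Theorem~\ref{thm_target} applies unchanged.
\end{remark}

\subsection{Formation Behavior under Arbitrary Local Laws}
We finally show that the sign law is forced and that Theorem~\ref{thm_main} cannot be made global.
A \emph{local law} is a system $\dot z_i=f_i(e_{i-1},e_i)$ in which each $f_i$ commutes with rotations and is continuous at linearly independent pairs.
It may use ranges and may differ from vehicle to vehicle.
The laws \eqref{eq_law}--\eqref{eq_law2} are local.
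Call a ring \emph{regular} if all its vertices are corners.
Call a local law \emph{contact-free} if no classical solution through regular rings leads from a simple ring to a nonsimple one.

\begin{theorem}\label{thm_unique}
Let $n\ge13$.
A local law is contact-free if and only if there is a constant $c\ge0$ such that $f_i=c\,\sgn(\kappa_i)\,m_i$ for all $i$ and all linearly independent $(e_{i-1},e_i)$.
\end{theorem}
\begin{IEEEproof}
Sufficiency is trivial for $c=0$.
For $c>0$ it follows from Theorem~\ref{thm_flow} by rescaling time.

For necessity, let $j$ and $k$ be at cyclic distance at least $6$.
Let $A$ be a possible corner of vehicle $k$, specified by two link lengths and a turning angle $\kappa_A\ne0$.
Write $a(A)=\sigma_kg_{k-1}^\perp\cdot f_k$ and $b(A)=\sigma_kg_k^\perp\cdot f_k$.
These two numbers determine $f_k$.
Let $B$ be a corner of vehicle $j$ with the opposite sign, and define $a(B)$, $b(B)$ likewise.
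We describe a test configuration for $\kappa_B>0>\kappa_A$; its mirror image serves for the other signs.

\emph{Step 1: A test configuration.}
Put $z_j$ at the origin, with $e_j$ along the positive horizontal axis.
Then $z_{j-1}$ has polar angle $\pi-\kappa_B$.
Put $z_{j+2}=z_{j+1}-(0,1)$ and $z_k=(\epsilon,0)$, where $0<\epsilon<\ell_j$.
For $0<\omega<|\kappa_A|$, rotate $A$ so that $z_{k-1}-z_k$ has polar angle $\omega$.
Then $z_{k+1}-z_k$ has polar angle $\omega+\pi-|\kappa_A|$, and both links of $A$ extend into the upper half-plane.
The paths $z_{j-1}z_jz_{j+1}z_{j+2}$ and $z_{k-1}z_kz_{k+1}$ meet only at $z_k$ in each of the following cases:
\begin{enumerate}[(a)]
\item $|\kappa_A|>|\kappa_B|+\omega$, since $A$ then lies in the cone bounded by the rays of $B$;
\item the links of $A$ are sufficiently short, given $\epsilon$ and $B$.
\end{enumerate}

The union of the two paths is then a plane tree.
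Its four arms at $z_k$ end, in counterclockwise order, at $z_{j+2}$, $z_{k-1}$, $z_{k+1}$ and $z_{j-1}$.
Join $z_{j+2}$ to $z_{k-1}$, and $z_{k+1}$ to $z_{j-1}$, by disjoint paths running close beside the tree.
Each path needs only two intermediate vertices, which the cyclic distance allows.
Insert the remaining vehicles along these paths and perturb the added vertices to make the ring regular.
Its only self-contact is the point $z_k$ on link $j$.

By Peano's theorem a classical solution passes through this ring.
If the vertical velocity of $z_k$ were less than that of link $j$ at the contact point, then $z_k$ would lie strictly above the link slightly earlier.
The ring would be simple at that time, contradicting the hypothesis.
Since $z_{j+2}$ is fixed, $\dot z_{j+1}$ does not depend on $\epsilon$, $\omega$ or $A$.
We conclude that
\begin{align}\label{eq_test}
(0,1)\cdot f_k\ge b(B)+O(\epsilon).
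\end{align}
The left-hand side tends to $a(A)$ as $\omega\to0$, and to $b(A)$ as $\omega\to|\kappa_A|$.

\emph{Step 2: Ranges are not used.}
Case (a) gives $a(A)\ge b(B)$ whenever $|\kappa_A|>|\kappa_B|$.
The same construction with the order of the labels reversed gives $b(A)\ge a(B)$.
By continuity, both inequalities hold when $|\kappa_A|=|\kappa_B|$.
In that case we may exchange $A$ and $B$, so both are equalities.
The link lengths were arbitrary.
Hence $a(A)$ and $b(A)$ depend only on $k$ and $\kappa_A$.

\emph{Step 3: The normal speed is constant.}
By Step 2 we may shorten the links of $A$ and use case (b) for all angles.
Then \eqref{eq_test} and its reversed version give
\begin{align*}
\min\{a(A),b(A)\}\ge\max\{a(B),b(B)\}.
\end{align*}
Exchanging $A$ and $B$ shows that all four numbers are equal.
Thus $a(A)=b(A)$ is a constant $c_k^\sigma$ depending only on $k$ and the sign $\sigma$ of $A$, and $c_k^\sigma=c_j^{-\sigma}$.
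Since $n\ge13$, both $k=j+6$ and $k=j+7$ are allowed for every $j$.
All these constants therefore equal one number $c$.
Finally, $\omega=|\kappa_A|/2$ in \eqref{eq_test} gives $c/\cos(\kappa_A/2)\ge c$, so $c\ge0$.
\end{IEEEproof}

\begin{corollary}\label{cor_global}
For $n\ge13$, there is no local law under which every solution from every simple ring reaches a convex ring while remaining simple.
\end{corollary}
\begin{IEEEproof}
If the law is not contact-free, some solution loses simplicity while the signs $\sigma_i$ remain fixed.
These signs cannot all agree, since the ring would then stay simple.
So the solution has not been convex.

Otherwise the law is given by Theorem~\ref{thm_unique}.
If $c=0$, regular nonconvex rings are at rest.
If $c>0$, take a regular, simple, nonconvex $(n-1)$-gon and cut off one corner symmetrically by a link of length $\epsilon$.
This link is not an inflection link.
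By \eqref{eq_phase}, over a short time the angles change at a rate bounded independently of $\epsilon$, while the link shrinks at a rate bounded away from zero.
For small $\epsilon$ its two vehicles collide before any $\kappa_i$ vanishes.
\end{IEEEproof}

\begin{remark}
The law $\dot z_i=\sgn(\cos\theta_i-\cos\theta_i^*)(g_i-g_{i-1})$ of \cite{zhao} is discontinuous at the target angles, so it is not local in the above sense.
Step 1, however, needs continuity only near the test configuration.
Choose the angle errors to be negative at $A$ and positive at $B$, use case (b), and perturb the other vertices so that no angle error vanishes.
Then $a(A)<0<b(B)$, which violates \eqref{eq_test}.
For $n\ge13$ that law therefore drives some simple rings into self-contact.
\end{remark}

\section{Conclusions}\label{sec_conclusion}
Two local bearings per vehicle are enough to convexify any compact family of simple rings in finite time, without collisions or crossings.
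With one synchronized switch, they are also enough to reach any strictly convex target angles of the same orientation.
The guarantee covers vehicles that never sense each other.
It rests on a sign law that is, for $n\ge13$ and up to a constant factor, the only contact-free local law.

Corollary~\ref{cor_global} shows that for $n\ge13$ the gain must depend on the initial set, but our threshold comes from a compactness argument and is not explicit.
The guaranteed clearance is positive but may be very small, so vehicles of a prescribed size are not covered.
We leave open whether the switch can be avoided by a memoryless semi-global law, and whether nonconvex targets can be reached through simple rings with the same measurements.

\end{document}
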